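# Gradient Descent on Strongly Convex Losses Has Period Two or Can Simulate Any Map: A Sharp Step-Size Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

*Gradient descent* (GD) with step size $\eta$ converges on every $L$-smooth, $\mu$-strongly convex loss when $\eta<2/L$. Larger steps are common in machine learning, where they sometimes give an orderly oscillation of period two, and sometimes long cycles or chaos. Existing analyses of this regime are local or treat particular models. In this work, we locate the boundary between the two behaviours for the whole class, in every dimension. It is determined by $\rho=(\eta L-1)(1-\eta\mu)$. If $\rho<1$, every orbit that does not diverge is asymptotically 2-periodic. If $\rho>1$, a fixed number of GD steps on a suitable loss reproduces any given smooth self-map of a ball *exactly*. The simulation uses the mechanism by which predictive coding performs exact backpropagation. Across the threshold, the largest possible entropy jumps from $0$ to $\ln(\eta L-1)$ per dimension. When $L/\mu<3+2\sqrt2$, no step size can produce chaos or a cycle longer than two.

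## 1 Introduction

GD with a constant step size is the basic training algorithm of machine learning, and smooth strongly convex losses are the standard class on which it is analysed. The classical theory ends at $\eta=2/L$ [16]. Training often operates at or beyond this *edge of stability* [5], where the iterates may stay bounded without converging.

Two pictures of this regime have emerged. In the first, GD settles into an oscillation of period two, as has been proved near minima and in specific models [3, 12]. In the second, it goes through period doubling into chaos [4, 10, 14]. Meng et al. [14] ask what happens beyond the critical step size for logistic regression, and find both behaviours. This leaves a basic question open. *Given only $\mu$, $L$ and $\eta$, when is period two guaranteed, and what can GD do when it is not?* To our knowledge, no global answer was known in arbitrary dimension, where the theory of interval maps does not apply.

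Here, we answer both parts. The difficulty in the second part is that a GD step has a symmetric Jacobian, so a variable that drives another is driven back by it. Salvatori et al. [18], extending Song et al. [19], overcome the same obstacle in *predictive coding networks* (PCNs). Their algorithm, *zero-divergence inference learning* (Z-IL), extracts an exact one-way computation, backpropagation, from GD on an energy. We use its mechanism to evaluate an arbitrary map. The mechanism needs a clock, and we show that GD can supply one whenever $\rho>1$. A new Lyapunov function shows that no clock of period greater than two exists when $\rho<1$.

Our results are the following.

- For $\rho<1$, we prove that every orbit either diverges or satisfies $\sum_t|x_{t+2}-x_t|^2<\infty$. For analytic losses, every non-divergent orbit converges to a minimizer or a 2-cycle. We also give a version for noisy gradients.
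- For $\rho>1$, we prove that GD on a smooth loss of the class can follow any orbit of any smooth self-map of a ball, from every initialization outside an arbitrarily small set.
- We determine the supremum of the topological entropy on both sides of the threshold, and derive a global guarantee for regularized logistic regression.

## 2 Preliminaries

We write $|\cdot|$ for the Euclidean norm and $B_r$ for the closed ball of radius $r$ around the origin. A smooth map is one of class $C^\infty$.

**Table 1:** Notation.

| GD map | Bounds on its Jacobian | Threshold parameter | Two-step displacement |
|---|---|---|---|
| $T(x)=x-\eta\nabla f(x)$ | $a=\max(\eta L-1,0)$, $\ b=\max(1-\eta\mu,0)$ | $\rho=(\eta L-1)(1-\eta\mu)$ | $d_t=x_{t+2}-x_t$ |

### 2.1 Losses Minimized with GD

Fix $0\le\mu<L$ and $\eta>0$. The class $\mathcal F_{\mu,L}$ consists of the differentiable $f:\mathbb R^n\to\mathbb R$ for which $f-\frac\mu2|x|^2$ and $\frac L2|x|^2-f$ are convex. An *orbit* is a sequence with $x_{t+1}=T(x_t)$. It *diverges* if $|x_t|\to\infty$, and it is *asymptotically 2-periodic* if $d_t\to0$.

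The map $T$ is a gradient map and is $\max(a,b)$-Lipschitz. For twice differentiable $f$, its Jacobian has spectrum in $[-a,b]$. Since $\mu<L$, we have $a+b>0$, and the two factors of $\rho$ cannot both be negative. Hence, $ab=\max(\rho,0)$.

### 2.2 PCNs Trained with Z-IL

Each layer of a PCN predicts the next one, and inference is GD on the squared prediction errors. Z-IL makes this process exact through three rules [18, 19]:

1. The step size is $1$.
2. Layers that the signal has not reached hold zero error.
3. Each layer is read at the step when the signal arrives.

We use a two-layer form of this idea. For a smooth $\varphi:\mathbb R^d\to\mathbb R^d$, consider the energy

$$F_\varphi(u,v)=\tfrac12|v-\varphi(u)|^2+\tfrac12\big(|u|^2-|\varphi(u)|^2\big).$$

The first term is the prediction error. We add the second so that the sending layer is cleared. A unit step on $F_\varphi$ is the gradient map

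$$Z_\varphi(u,v)=\nabla\langle v,\varphi(u)\rangle=\big(D\varphi(u)^{\top}v,\ \varphi(u)\big).\tag{1}$$

The unit step cancels the old value of the receiving layer. If that layer starts at zero, the feedback vanishes too, and $Z_\varphi(u,0)=(0,\varphi(u))$. A second application would send feedback to the first layer, so the coupling must act for exactly one step.

## 3 Below the Threshold

### 3.1 GD with Exact Gradients

The loss is not monotone when $\eta>2/L$. We replace it by a function of three consecutive iterates:

$$E(x,y)=\eta f(x)+\eta f(y)-\tfrac12|x-y|^2,\qquad V(x)=2(a-b)\,E(x,Tx)-|T^2x-x|^2 .$$

**Theorem 1.** *Let $f\in\mathcal F_{\mu,L}$ and $\rho<1$.*

1. *For every $x$,*
$$V(Tx)-V(x)\ \ge\ (1-ab)\,|T^2x-x|^2.\tag{2}$$
2. *Every orbit that does not diverge satisfies $\sum_t|d_t|^2<\infty$. If it stays within distance $R$ of a minimizer, then*
$$\sum_{t\ge0}|d_t|^2\le\frac{2|a-b|(\eta L+2)+4}{1-ab}\,R^2 .$$
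3. *If $f$ is real analytic, every orbit that does not diverge converges to a minimizer or to a 2-cycle.*

Divergence cannot be excluded, as it occurs for the quadratic $\frac L2|x|^2$ whenever $\eta>2/L$.

The proof, given in Appendix A, compares $x_t$ with $x_{t+2}$ using the cocoercivity inequality in both directions. With weights $a$ and $b$ on the two directions, the terms $\langle d_t,d_{t+1}\rangle$ cancel, and what remains is Eq. (2).

### 3.2 GD with Noisy Gradients

Now let $x_{t+1}=T(x_t)+\xi_t$. The errors $\xi_t$ are arbitrary, so this covers each realization of stochastic GD. For a sequence $w$, put $\operatorname{rms}(w)=\limsup_N\big(\frac1N\sum_{t<N}|w_t|^2\big)^{1/2}$.

**Theorem 2.** *Let $f\in\mathcal F_{\mu,L}$ and $\rho<1$. If $(x_t)$ is bounded, then*

$$\operatorname{rms}(d)\le\frac{4+2|a-b|}{1-ab}\,\operatorname{rms}(\xi).$$

The proof is also in Appendix A.

## 4 At and Above the Threshold

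### 4.1 A Support Vector Machine Trained with GD

Period two already fails for the regularized squared hinge loss on one example. Its GD map is a skew tent map, whose dynamics are classical [7]. We prove the part that we need.

**Proposition 3.** *Let $\mu>0$, $\rho\ge1$, and $f(x)=\frac\mu2x^2+\frac{L-\mu}2\max(0,1-x)^2$. All orbits are bounded. If $\rho=1$, an interval of initial points has period four. If $\rho>1$, only countably many orbits are asymptotically 2-periodic.*

*Proof.* Here $0<b<1<a$. In the variable $y=(1-x)/(1-b)$, the GD map is $\tau(y)=\min(1+by,\,1-ay)$. We have $\tau\le1$, and $\tau$ maps $[-K,1]$ into itself for all $K\ge a$. Thus, all orbits are bounded.

The solutions of $\tau^2(y)=y$ are
$$\frac1{1+a},\qquad\frac{1+b}{1+ab},\qquad\frac{1-a}{1+ab}.$$
Near them, $\tau^2$ is affine with slopes $a^2$, $-ab$ and $-ab$, respectively. If $ab=1$, all other points close to the second solution have period four.

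Let $ab>1$ and $y_{t+2}-y_t\to0$. The even iterates accumulate only at the three solutions, and their increments vanish, so they converge to one of them. All three are repelling, so the orbit must land on one exactly. As $\tau$ is at most two-to-one, only countably many initial points do so. ∎

Hence, for $\mu>0$, **all bounded orbits on all losses in $\mathcal F_{\mu,L}$ are asymptotically 2-periodic if and only if $\rho<1$.**

### 4.2 Arbitrary Maps Simulated with Z-IL

As soon as $\rho>1$, much more is possible. In this regime, $0<b\le1<a$.

**Theorem 4.** *Let $\rho>1$, and let $G:\mathbb R^d\to\mathbb R^d$ be smooth with $G(B_1)\subseteq B_1$. There is $M\ge1$, depending only on $G$, with the following property. For every $z\in B_1$, every $\delta>0$, and every power of two*

$$p>3+\frac{\ln(4M/b^2)}{\ln a},$$

*there are a smooth $f\in\mathcal F_{\mu,L}$ on $\mathbb R^{2d}$ and $\varepsilon>0$ such that*

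1. *$T^p(\varepsilon u,\varepsilon v)=(\varepsilon G(u),0)$ for all $u,v\in B_1$;*
2. *$T(x)=(\varepsilon z,0)$ whenever $|x|\ge\delta$.*

*In particular, all orbits are bounded, and every orbit with $|x_0|\ge\delta$ satisfies $x_{1+kp}=(\varepsilon G^k(z),0)$ for all $k\ge0$.*

The map $G$ need not be a gradient or invertible. It may be an irrational rotation, for example, or have a strange attractor.

The proof, given in Appendix B, has three steps.

**Step 1.** Using Eq. (1), we write $(u,v)\mapsto(G(u),0)$ as a composition of $p$ gradient maps with spectra in $(-a,b)$.

**Step 2.** We build a cycle of length $p$ and place one of these maps around each of its points. The cycle provides the timing that Z-IL requires. Only this step uses $ab>1$.

**Step 3.** We make the step constant far from the cycle, and rescale.

## 5 Quantitative Analysis of the Threshold

For $\mu>0$, the maximum of $\rho$ over $\eta$ is $(L-\mu)^2/(4L\mu)$. This is less than $1$ exactly when $L/\mu<3+2\sqrt2\approx5.83$, and then Theorem 1 applies to every step size. Otherwise, $\rho=1$ at

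$$\eta_\pm=\frac{L+\mu\pm\sqrt{L^2-6L\mu+\mu^2}}{2L\mu}.$$

Table 2 lists the regimes. Note that period two is guaranteed again for very large steps. For $\mu=0$, Theorem 4 applies to every $\eta>2/L$.

**Table 2:** Bounded orbits of GD on $\mathcal F_{\mu,L}$ when $\mu>0$ and $L/\mu>3+2\sqrt2$.

| Step size | Example $\mu=1$, $L=6$ | Behaviour |
|---|---|---|
| $\eta<2/L$ | $\eta<1/3$ | converge to the minimizer (classical) |
| $2/L\le\eta<\eta_-$ | $1/3\le\eta<1/2$ | asymptotically 2-periodic |
| $\eta=\eta_\pm$ | $\eta\in\{1/2,\,2/3\}$ | period four can occur |
| $\eta_-<\eta<\eta_+$ | $1/2<\eta<2/3$ | any smooth self-map of a ball can be simulated |
| $\eta>\eta_+$ | $\eta>2/3$ | asymptotically 2-periodic |

Some slowdown is necessary in Theorem 4. Since $T$ is $a$-Lipschitz, any simulation as in item 1 has $p\ge\ln\operatorname{Lip}(G|_{B_1})/\ln a$. However, for $\mu>0$, the required $p$ stays bounded as $\eta$ approaches $\eta_\pm$. The transition is therefore abrupt, which the next result makes precise.

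Let $h_n$ be the supremum of the topological entropy of $T|_K$, taken over all $f\in\mathcal F_{\mu,L}$ on $\mathbb R^n$ and all nonempty compact $K$ with $T(K)\subseteq K$.

**Theorem 5.** *If $\rho<1$, then $h_n=0$. If $\rho>1$, then $h_n=n\ln(\eta L-1)$.*

The proof is in Appendix C. We end with a standard learning problem.

**Corollary 6.** *Let $f(w)=\frac1m\sum_{i=1}^m\ln(1+e^{-y_i\langle z_i,w\rangle})+\frac\lambda2|w|^2$, where $|z_i|\le1$, $y_i=\pm1$, and $\lambda>0$. Let $0<\eta<2/\lambda$ satisfy*
$$(\eta\lambda+\eta/4-1)(1-\eta\lambda)<1.$$
*Then, for every dataset and initialization, GD converges to the minimizer or to a 2-cycle. If $\lambda>(\sqrt2-1)/8\approx0.052$, the displayed condition holds for every $\eta$.*

*Proof.* The loss is analytic and lies in $\mathcal F_{\lambda,\lambda+1/4}$. Orbits are bounded, because $|T(w)|\le|1-\eta\lambda|\,|w|+\eta$. Theorem 1 gives the first claim. The bound on $\lambda$ is equivalent to $1+1/(4\lambda)<3+2\sqrt2$. ∎

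## 6 Related Work

Large step sizes have been studied intensively since Cohen et al. [5]. The closest positive results are those of Chen and Bruna [3], who study period-two orbits locally and in specific models, and MacDonald and Vidal [12], who prove convergence to a 2-cycle near a manifold of flat minima. Wu et al. [23] prove convergence with large steps for regularized logistic regression on separable data. Cycles or chaos are known for quadratic regression [4], matrix factorization [10], and logistic regression [14, 15]. In one dimension, $ab=1$ is where the 2-cycle of the skew tent map loses stability [7]. Theorem 1 shows that no loss, in any dimension, has a longer cycle before that point.

Period-two theorems go back to symmetric networks with parallel updates [6, 13, 17]. They rely on monotonicity, and their argument essentially covers our case $b=0$. The function $E$ is the analogue of their two-step energy, and it appears in the study of GD as the edge coupling of Litman [11]. For $b>0$, we need the corrected function $V$. Combining cocoercivity inequalities with suitable weights is a standard way to prove convergence to a minimizer [9, 20]. We apply it only to iterates two steps apart.

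Simulations by gradient methods are known for online GD with a cyclic data order [2] and for a specially constructed loss that traces a Turing machine [22]. Neither identifies the curvature bounds and step sizes that permit simulation. Realizing arbitrary maps as rescaled iterates is an idea from the theory of universal dynamics [21]. The way we remove feedback exactly is adapted from Z-IL [18, 19].

## 7 Conclusion

We have shown that GD on smooth strongly convex losses has a second sharp threshold beyond $2/L$, at $(\eta L-1)(1-\eta\mu)=1$. On one side, every bounded orbit is asymptotically 2-periodic. On the other, the mechanism of Z-IL lets GD reproduce arbitrary smooth dynamics exactly.

The results above the threshold describe the worst case over the class, so a particular loss may keep period two for longer. At $\rho=1$ itself, we have shown for $\mu>0$ that period two fails, but we have not determined the entropy.

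## A Proofs Below the Threshold

Let $H=\eta f-\frac12|x|^2$. Then $T=-\nabla H$ and $E(x,y)=H(x)+H(y)+\langle x,y\rangle$. Define

$$\Delta(y,x)=H(y)-H(x)+\langle Tx,\,y-x\rangle,\qquad E_t=E(x_t,x_{t+1}).$$

For any sequence, $E_{t+1}-E_t=H(x_{t+2})-H(x_t)+\langle x_{t+1},d_t\rangle$. If $x_{t+1}=Tx_t+\xi_t$, it follows that
$$\Delta(x_{t+2},x_t)=E_{t+1}-E_t-\langle\xi_t,d_t\rangle .$$
Lemma A.1 below, applied to $x=x_t$ and $y=x_{t+2}$, then gives

$$2(a-b)\big(E_{t+1}-E_t-\langle\xi_t,d_t\rangle\big)\ \ge\ |d_{t+1}-\xi_{t+2}+\xi_t|^2-ab\,|d_t|^2.\tag{3}$$

*Proof of Theorem 1.* Here, $\xi_t=0$.

**Claim 1:** Eq. (2) holds.

Consider the orbit of $x_0=x$. By Eq. (3),
$$V(x_1)-V(x_0)=2(a-b)(E_1-E_0)-|d_1|^2+|d_0|^2\ge(1-ab)|d_0|^2 .$$

**Claim 2:** Item 2 holds.

Summing Eq. (2) gives
$$(1-ab)\sum_{t<N}|d_t|^2\le V(x_N)-V(x_0).$$
An orbit that does not diverge has a bounded subsequence. The continuous function $V$ is bounded along it, so the series converges.

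If $|x_t-x^*|\le R$ for all $t$, where $x^*$ is a minimizer, then $|d_0|\le2R$ and
$$-2R^2\le E_t-2\eta f(x^*)\le\eta LR^2 .$$
Hence, $V(x_N)-V(x_0)\le2|a-b|(\eta L+2)R^2+4R^2$.

**Claim 3:** Item 3 holds.

We use the following result [1, Theorem 3.2]. Let $\Psi$ be real analytic on $\mathbb R^n$, and let $\sigma>0$. Suppose that a sequence satisfies
$$\Psi(y_k)-\Psi(y_{k+1})\ge\sigma\,|\nabla\Psi(y_k)|\,|y_{k+1}-y_k|$$
for all $k$, and that $y_{k+1}=y_k$ whenever $\Psi(y_{k+1})=\Psi(y_k)$. Then either $|y_k|\to\infty$ or $y_k$ converges.

The partial gradients of $E$ are $y-Tx$ and $x-Ty$. With $d=T^2x-x$, this gives
$$\nabla V(x)=-2(a-b)\,DT(x)\,d-2\big(D(T^2)(x)-I\big)^{\top}d .$$
Since $DT$ is bounded, $|\nabla V(x)|\le C|d|$ for a constant $C>0$.

Take $\Psi=-V$, which is analytic, and $y_k=x_{2k}$. By Eq. (2),
$$\Psi(y_k)-\Psi(y_{k+1})\ge(1-ab)|y_{k+1}-y_k|^2,$$
so both hypotheses hold with $\sigma=(1-ab)/C$.

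If $|x_{2k}|\to\infty$, then also $|x_{2k-1}|\to\infty$, because $T$ maps bounded sets to bounded sets. The orbit then diverges. Otherwise, $x_{2k}\to\bar x$ and $x_{2k+1}\to T\bar x$, with $T^2\bar x=\bar x$. If $T\bar x=\bar x$, then $\nabla f(\bar x)=0$, so $\bar x$ is a minimizer. ∎

*Proof of Theorem 2.* The sequences $E_t$, $d_t$ and $\xi_t$ are bounded. Put $D_N^2=\frac1N\sum_{t<N}|d_t|^2$ and $\sigma_N^2=\frac1N\sum_{t<N}|\xi_t|^2$. In Eq. (3), use
$$|d_{t+1}-\xi_{t+2}+\xi_t|^2\ge|d_{t+1}|^2-2|d_{t+1}|\big(|\xi_{t+2}|+|\xi_t|\big),$$
and average over $t<N$. The differences $E_{t+1}-E_t$ telescope, and shifting an index changes an average by $o(1)$. The Cauchy–Schwarz inequality yields
$$(1-ab)D_N^2\le(4+2|a-b|)\,\sigma_ND_N+o(1).$$
Taking upper limits proves the theorem. ∎

**Lemma A.1.** *For $f\in\mathcal F_{\mu,L}$ and all $x,y$,*
$$2(a-b)\,\Delta(y,x)\ge|Ty-Tx|^2-ab\,|y-x|^2.$$

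*Proof.* Put $d=y-x$, $e=Ty-Tx$, and $\phi=H+\frac b2|x|^2$. Since $1-b\le\eta\mu$ and $\eta L\le1+a$, both $\phi$ and $\frac{a+b}2|x|^2-\phi$ are convex. Such a function satisfies the cocoercivity inequality [16, Theorem 2.1.5]:
$$\phi(y)-\phi(x)-\langle\nabla\phi(x),y-x\rangle\ge\frac{|\nabla\phi(y)-\nabla\phi(x)|^2}{2(a+b)} .$$

We have $\nabla\phi(y)-\nabla\phi(x)=bd-e$ and $\Delta(x,y)=-\Delta(y,x)-\langle e,d\rangle$. Applying the inequality in both directions gives

$$\Delta(y,x)+\tfrac b2|d|^2\ge\frac{|bd-e|^2}{2(a+b)},\qquad-\Delta(y,x)-\langle e,d\rangle+\tfrac b2|d|^2\ge\frac{|bd-e|^2}{2(a+b)} .$$

Multiply the first by $2a$, the second by $2b$, and add:

$$2(a-b)\Delta(y,x)-2b\langle e,d\rangle+(a+b)b|d|^2\ \ge\ b^2|d|^2-2b\langle e,d\rangle+|e|^2 .$$

The inner products cancel, and the lemma follows. ∎

## B Proof of Exact Simulation

For $a,b>0$, let $\mathcal G(a,b)$ be the set of smooth gradient maps $S$ on $\mathbb R^n$ such that $-a'I\preceq DS\preceq b'I$ everywhere, for some $a'<a$ and $b'<b$. This set is preserved by translating the argument or the value, and by the dilations $S\mapsto KS(\cdot/K)$ with $K>0$.

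Let $a=\eta L-1$ and $b=1-\eta\mu$ be positive. Then each $S=\nabla h$ in $\mathcal G(a,b)$ is the GD map of $f=(\frac12|x|^2-h)/\eta$. This loss lies in $\mathcal F_{\mu,L}$, since $\nabla^2f=(I-DS)/\eta$. It therefore suffices to construct $T\in\mathcal G(a,b)$.

*Proof of Theorem 4.* Let $n=2d$. Fix a smooth, compactly supported $\zeta$ that equals $1$ on a neighbourhood of $B_1\times B_1$. Put $g(u,v)=\zeta(u,v)\langle v,G(u)\rangle$ and $M=\max(1,\sup\|\nabla^2g\|)$.

**Claim 1:** There are $S_1,\dots,S_p\in\mathcal G(a,b)$ with $S_p\circ\dots\circ S_1(u,v)=(G(u),0)$ on $B_1\times B_1$.

Let $\theta=b/(2M)$, $\beta=b/2$, and $\alpha=(\beta\theta)^{-1/(p-3)}$. The assumption on $p$ gives $1<\alpha<a$. Define

$$S_1=\theta\nabla g,\qquad S_2(u,v)=(0,-v),\qquad S_3(u,v)=(\beta v,\beta u),\qquad S_4=\dots=S_p=-\alpha\,\mathrm{id}.$$

Their Jacobians have spectra in $[-b/2,b/2]$, $\{-1,0\}$, $\{\pm b/2\}$ and $\{-\alpha\}$, respectively. Hence, all of them belong to $\mathcal G(a,b)$.

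On $B_1\times B_1$, we have $S_1=Z_{\theta G}$, and everywhere $S_3=Z_{\beta\,\mathrm{id}}$. By Eq. (1), the first three maps act as

$$(u,v)\ \mapsto\ \big(\theta DG(u)^{\top}v,\ \theta G(u)\big)\ \mapsto\ \big(0,-\theta G(u)\big)\ \mapsto\ \big(-\beta\theta G(u),\ 0\big).$$

As $p-3$ is odd, the remaining maps multiply the result by $-1/(\beta\theta)$.

**Claim 2:** There are $T_1\in\mathcal G(a,b)$ and a point $c_1$ with $T_1^p(c_1+(u,v))=c_1+(G(u),0)$ on $B_1\times B_1$.

Choose $r$ so that $B_r$ contains $B_1\times B_1$ and all its successive images in Claim 1. By Lemma B.3, some map in $\mathcal G(a,b)$ has a cycle of length $p$. By Lemma B.2, there are then $T_1\in\mathcal G(a,b)$ and points $c_1,\dots,c_p$, with $c_{p+1}=c_1$, such that
$$T_1(c_i+y)=c_{i+1}+S_i(y)\qquad\text{for }y\in B_r .$$
Composing these identities proves the claim.

**Claim 3:** Items 1 and 2 can be achieved together.

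Constant maps belong to $\mathcal G(a,b)$. By Lemma B.1, some $T_2\in\mathcal G(a,b)$ equals $T_1$ on a ball containing every $c_i+B_r$, and equals $c_1+(z,0)$ outside a larger ball. Set
$$T(x)=\varepsilon\big(T_2(c_1+x/\varepsilon)-c_1\big).$$
Then $T\in\mathcal G(a,b)$, and item 1 follows from Claim 2. Item 2 holds once $\varepsilon$ is small enough. The image of $T$ is bounded, so all orbits are bounded. ∎

In the three lemmas below, $a$ and $b$ denote arbitrary positive numbers.

**Lemma B.1.** *Let $S$ and $R$ be smooth gradient maps whose Jacobians have spectra in $[-a',b']$, where $a'<a$ and $b'<b$. For every $r>0$, there are $r'>r$ and $\tilde S\in\mathcal G(a,b)$ with $\tilde S=S$ on $B_r$ and $\tilde S=R$ outside $B_{r'}$. The radius $r'$ depends only on $r,a,b,a',b'$ and $|S(0)-R(0)|$.*

*Proof.* We may assume $r\ge1$. Write $S-R=\nabla h$ with $h(0)=0$. For $|x|\ge1$, we have $|\nabla h(x)|\le C|x|$ and $|h(x)|\le C|x|^2$, where $C=a+b+|S(0)-R(0)|$.

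Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,0]$ and $0$ on $[1,\infty)$. For $N\ge1$, let
$$\chi_N(x)=\chi\big(N^{-1}\ln(|x|/r)\big),\qquad\chi_N(0)=1 .$$
Then $|\nabla\chi_N|\le C'/(N|x|)$ and $\|\nabla^2\chi_N\|\le C'/(N|x|^2)$, with $C'$ depending only on $\chi$.

Put $\tilde S=R+\nabla(\chi_Nh)$. Its Jacobian is

$$D\tilde S=\chi_N\,DS+(1-\chi_N)\,DR+\big[\nabla\chi_N\nabla h^{\top}+\nabla h\nabla\chi_N^{\top}+h\nabla^2\chi_N\big].$$

The sum of the first two terms has spectrum in $[-a',b']$. The bracket vanishes on $B_r$ and has norm at most $3CC'/N$ elsewhere. Choose $N$ with $3CC'/N<\min(a-a',b-b')$, and take $r'=re^N$. ∎

**Lemma B.2.** *Suppose that some $R\in\mathcal G(a,b)$ has a cycle of $q$ distinct points. For all $S_1,\dots,S_q\in\mathcal G(a,b)$ and $r>0$, there are $T\in\mathcal G(a,b)$ and points $c_1,\dots,c_q$, with $c_{q+1}=c_1$, such that the balls $c_i+B_r$ are disjoint and*
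$$T(c_i+y)=c_{i+1}+S_i(y)\qquad\text{for all }y\in B_r .$$

*Proof.* Let $o_1,\dots,o_q$ be the cycle. For $K>0$, the map $R^K=KR(\cdot/K)$ has the cycle $c_i=Ko_i$. The maps
$$R_i(y)=R^K(c_i+y)-c_{i+1}$$
vanish at $0$ and have the same Jacobian bounds as $R$. By Lemma B.1, there are $\tilde S_i\in\mathcal G(a,b)$ equal to $S_i$ on $B_r$ and to $R_i$ outside $B_{r'}$, where $r'$ does not depend on $K$.

Take $K$ so large that the balls $c_i+B_{r'+1}$ are disjoint, and define
$$T(x)=R^K(x)+\sum_{i=1}^q(\tilde S_i-R_i)(x-c_i).$$
This is a smooth gradient map. On $c_i+B_{r'+1}$, it equals $c_{i+1}+\tilde S_i(x-c_i)$. Outside the balls $c_i+B_{r'}$, it equals $R^K$. Hence, $T\in\mathcal G(a,b)$, and it has the required form. ∎

**Lemma B.3.** *If $0<b\le a$ and $ab>1$, then for every $k\ge1$, some map in $\mathcal G(a,b)$ has a cycle of exactly $2^k$ points.*

*Proof.* We use induction on $k$, for all such pairs $(a,b)$ at once. The assumptions imply $a>1$, so $-\mathrm{id}\in\mathcal G(a,b)$.

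*Base case.* Every nonzero point has period two under $-\mathrm{id}$.

*Induction step.* Since $ab>1$, the pair $(ab,ab)$ also satisfies the assumptions. Thus, some $S\in\mathcal G(ab,ab)$ has a cycle $O$ of $2^k$ points. As $\sup\|DS\|<ab$, we can choose $0<\alpha<a$ with $\sup\|DS\|/\alpha<b$. Then
$$S_1=-S/\alpha\qquad\text{and}\qquad S_2=-\alpha\,\mathrm{id}$$
belong to $\mathcal G(a,b)$, and $S_2\circ S_1=S$.

Apply Lemma B.2 with $R=-\mathrm{id}$, $q=2$, and $B_r\supseteq O\cup S_1(O)$. For $y\in O$, the resulting map satisfies $T^2(c_1+y)=c_1+S(y)$, and the orbit of $c_1+y$ alternates between two disjoint balls. Its least period is therefore $2^{k+1}$. ∎

## C Proof of the Entropy Formula

We use the following standard facts about continuous self-maps of compact metric spaces [8].

- Topological entropy is the supremum of the entropies of invariant probability measures.
- It is multiplied by $q$ under the $q$-th iterate, and it is additive under products.
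- It does not increase under factors or restriction to closed invariant sets.
- It is at most $n\ln a$ for an $a$-Lipschitz self-map of a compact subset of $\mathbb R^n$, where $a\ge1$.

*Proof of Theorem 5.*

**Claim 1:** If $\rho<1$, then $h_n=0$.

Integrate Eq. (2) against an invariant probability measure on $K$. The left side integrates to zero, so $T^2x=x$ almost everywhere. Every invariant measure thus has entropy zero.

**Claim 2:** If $\rho>1$, then $h_n=n\ln a$.

The upper bound holds because $T$ is $a$-Lipschitz.

For the lower bound, first let $n=1$. Fix $1<\alpha<a$ and a large power of two $q$. Put
$$N=\lfloor b\alpha^{q-1}/(4\pi)\rfloor,\qquad P(y)=2\sin(N\pi y).$$
The map $S_1=P/(-\alpha)^{q-1}$ satisfies $|S_1'|\le b/2$. Every smooth map of the line is a gradient, so $S_1\in\mathcal G(a,b)$. With $S_2=\dots=S_q=-\alpha\,\mathrm{id}$, Lemmas B.2 and B.3 give $T\in\mathcal G(a,b)$ and $c$ such that $T^q(c+y)=c+P(y)$ on $[-1,1]$.

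The interval $[-1,1]$ contains $N$ disjoint closed intervals that $P$ maps onto $[-1,1]$. The points whose $P$-orbits stay in their union form a compact set $K_0$, and their itineraries define a factor map onto the full shift on $N$ symbols. Hence, $T$ has entropy at least $(\ln N)/q$ on the compact invariant set $\bigcup_{i<q}T^i(c+K_0)$. Letting $q\to\infty$ and then $\alpha\to a$ gives $h_1\ge\ln a$.

Finally, if $f$ is a one-dimensional loss in $\mathcal F_{\mu,L}$, then $\sum_{i=1}^nf(x_i)$ lies in $\mathcal F_{\mu,L}$, and its GD map is the $n$-fold product of that of $f$. Thus, $h_n\ge nh_1\ge n\ln a$. ∎
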